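# Jointly Optimal Congestion Control and Power Control in Wireless Multihop Networks: An Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—**How much machinery does it take to show that Chiang's joint congestion control and power control algorithm reaches the global optimum? We give a short proof from first principles, based on one comparison of interference levels and one decreasing function. The network has positive path gains, noises, and capacities, and each power is confined to a positive bounded range. The sources follow the equilibrium model of TCP Vegas, as in the original proof. Rates and powers converge to the unique optimum from every initial state, provided that the power step size is small and the price step size is small relative to it.**

**We also show why the theorem needs this reading. Convergence generically fails under the literal Vegas window rule, and it can fail from some initial states when the two step sizes are equal, however small they are.**

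*Index Terms*—**Congestion control, convergence, cross-layer design, power control, utility maximization.**

## I. Introduction

WE STUDY the jointly optimal congestion control and power control (JOCP) algorithm of Chiang [1]. Each link maintains a price, its queueing delay. Sources slow down when prices rise, and transmitters shift capacity toward expensive links. Theorem 1 of [1] states that, for small enough step sizes, this feedback loop maximizes network utility jointly over rates and powers.

The proof in [1] makes the problem convex by a logarithmic change of variables and computes two Hessians. It then imports three results: boundedness of the prices, convergence of Vegas at fixed capacities, and convergence of simultaneous gradient steps to a saddle point. The difficulty of coupling the two layers lies in the last of these.

The proof given here uses no change of variables, Hessian computation, strong duality, or outside convergence theorem. It rests on one observation: two power vectors that are nearly stationary for the same prices must be close to each other. Hence the length of a power step bounds the distance to the best powers. This is enough to make the sum of the primal and dual gaps decrease.

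The statement in [1] must be made precise in two respects.

- Each source responds to its path price with the Vegas equilibrium rate. The hypotheses and the proof in [1] treat the sources in the same way.
- "Small enough" means that the power step $\kappa$ is small and the price step $\gamma$ is at most a small multiple of $\kappa$. The proof in [1] bounds the two separately.

Our theorem is therefore narrower than the most literal reading of [1], but it becomes false if either qualification is dropped. Sections III and IV give the model and the algorithm, and Section V contains the entire convergence proof. Section VI, which that proof does not use, gives the two counterexamples.

## II. Background and Related Work

The interpretation of congestion control as utility maximization is due to Kelly *et al.* [2]. For fixed capacities, Low and Lapsley [3] proved convergence by descent of the dual function, and Low *et al.* [4] applied this approach to Vegas. Convergence and oscillation of saddle-point dynamics are analyzed in [5]–[7], in continuous time and with gains that do not couple the primal and dual variables. JOCP runs in discrete time, and its price gain depends on the current powers.

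Two ideas in our proof come from elsewhere. The sum of the primal and dual gaps, combined with an error bound and a small dual step, was used by Hong and Luo [8] for linearly constrained convex problems. This is the closest earlier argument that we know. Yang *et al.* [9] use a similar function for minimax problems. Comparing two power vectors at the link where their ratio is largest is Yates's device [10] for proving uniqueness of a fixed point. We make that comparison quantitative, so that it gives the error bound that JOCP needs, even when some prices vanish.

## III. Problem Formulation

There are $L$ links and $S\ge1$ sources. Source $s$ sends at rate $x_s$ over a nonempty route $L(s)$, so link $l$ carries the load $y_l=\sum_{s:l\in L(s)}x_s$. The powers lie in the box $\mathcal B=\prod_l[P_{l,\min},P_{l,\max}]$, where $0<P_{l,\min}\le P_{l,\max}<\infty$. The link capacities are

$$c_l(\mathbf P)=\log\frac{G_{ll}P_l}{I_l(\mathbf P)},\qquad I_l(\mathbf P)=n_l+\sum_{k\ne l}G_{lk}P_k .$$

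As in the model of [1], the path gains $G_{lk}$ and noises $n_l$ are positive, and the capacities are positive on $\mathcal B$. Thus $0<c_{\min}\le c_l(\mathbf P)\le c_{\max}$.

Let $a_s=\alpha_sd_s>0$, where $\alpha_s$ is the Vegas parameter and $d_s$ is the propagation delay. The problem is

$$\begin{aligned}\text{maximize}\quad&U(\mathbf x)=\sum_sa_s\log x_s\\ \text{subject to}\quad&y_l\le c_l(\mathbf P)\ \ \forall l,\qquad \mathbf x\succ0,\quad \mathbf P\in\mathcal B.\end{aligned}\tag{1}$$

We impose no rank condition on the routes. Links may be slack at the optimum, and optimal powers may lie on the boundary of $\mathcal B$.

## IV. Algorithm and Pricing Interpretation

For prices $\boldsymbol\lambda\succeq0$, the Lagrangian is

$$\mathcal L(\mathbf x,\mathbf P,\boldsymbol\lambda)=U(\mathbf x)+\boldsymbol\lambda^T(\mathbf c(\mathbf P)-\mathbf y).$$

Write $q_s=\sum_{l\in L(s)}\lambda_l$ for the path price. For $j\ne k$, let $h_{jk}(\mathbf P)=G_{jk}P_k/I_j(\mathbf P)<1$ be the share of transmitter $k$ in the interference at receiver $j$. Define

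$$g_k(\mathbf P,\boldsymbol\lambda)=P_k\frac{\partial\mathcal L}{\partial P_k}=\lambda_k-\sum_{j\ne k}\lambda_jh_{jk}(\mathbf P).\tag{2}$$

This is the price of link $k$ less the charges for the interference that it causes.

Fix any peak rate $x_{\max}>c_{\max}$. It keeps rates finite when queues are empty, and it excludes no feasible point of (1).

*JOCP Algorithm:* In each time slot, with primes marking the next slot,

$$x_s=\min\{a_s/q_s,\ x_{\max}\},\tag{3}$$

$$\lambda_l'=\Big[\lambda_l+\frac{\gamma}{c_l(\mathbf P)}\big(y_l-c_l(\mathbf P)\big)\Big]^+,\tag{4}$$

$$P_l'=\Big[P_l+\kappa\,\frac{g_l(\mathbf P,\boldsymbol\lambda)}{P_l}\Big]_{P_{l,\min}}^{P_{l,\max}}.\tag{5}$$

The brackets denote projection, and $a_s/0=\infty$.

Update (4) is the price update of [1], including its time-varying gain. Update (5) is its power update, since $g_l/P_l=\lambda_l/P_l-\sum_{j\ne l}G_{jl}m_j$ with messages $m_j=\lambda_j/I_j$. (The gradient derived in [1] has $G_{jl}$, while the update printed there has $G_{lj}$. We follow the gradient. The two agree for symmetric gains.)

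The rate vector $\mathbf x(\boldsymbol\lambda)$ in (3) is the unique maximizer of $\mathcal L$ over $(0,x_{\max}]^S$. It is Lipschitz in $\boldsymbol\lambda$, because $x_s=a_s/\max\{q_s,a_s/x_{\max}\}$.

## V. Performance Evaluation: Convergence Theorem and Equilibrium State

*Theorem 1:* Under the assumptions of Section III, problem (1) has a unique optimum $(\mathbf x^*,\mathbf P^*)$. There is a constant $\theta>0$, depending only on the data of (1) and $x_{\max}$, such that for

$$0<\kappa\le\theta,\qquad 0<\gamma\le\theta\kappa,$$

the rates and powers generated by (3)–(5) converge to $(\mathbf x^*,\mathbf P^*)$ from every initial state $\boldsymbol\lambda\succeq0$, $\mathbf P\in\mathcal B$.

*Proof:* Take $\gamma,\kappa\le1$. All constants, including those in $O(\cdot)$, depend only on the data of (1) and $x_{\max}$.

*1) The price vector is eventually bounded and bounded away from zero.* If $\lambda_l\ge2\sum_sa_s/c_{\min}$, then $y_l\le c_{\min}/2$, so $\lambda_l'\le[\lambda_l-\gamma/2]^+$. No slot raises $\lambda_l$ by more than $Sx_{\max}/c_{\min}$.

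Next, fix a source $s$ and let $b=a_s/x_{\max}$. If $q_s\le b$, then $x_s=x_{\max}$, so $q_s$ rises by at least $\gamma(x_{\max}/c_{\max}-1)$. No slot lowers $q_s$ by more than $\gamma L$. Hence, if $\gamma\le b/(2L)$, then from some slot onward

$$b/2\le\|\boldsymbol\lambda\|_1\le O(1).\tag{6}$$

We consider only these slots.

*2) Nearly stationary power vectors are close.* Call $\mathbf P\in\mathcal B$ *$\delta$-stationary* for $\boldsymbol\lambda$ if, for every $k$,

$$g_k(\mathbf P,\boldsymbol\lambda)\le\delta\ \text{ unless }P_k=P_{k,\max},\qquad g_k(\mathbf P,\boldsymbol\lambda)\ge-\delta\ \text{ unless }P_k=P_{k,\min}.$$

We claim that if $\boldsymbol\lambda$ satisfies (6) and both $\mathbf P$ and $\mathbf Q$ are $\delta$-stationary for it, then

$$\|\mathbf P-\mathbf Q\|=O(\delta).\tag{7}$$

Suppose that $\mathbf P\ne\mathbf Q$, and let $\rho>1$ be the largest of all the ratios $P_l/Q_l$ and $Q_l/P_l$. By symmetry, assume that $\rho=P_k/Q_k$. Since $\mathbf P\preceq\rho\mathbf Q$, we have $\rho I_j(\mathbf Q)-I_j(\mathbf P)\ge(\rho-1)n_j$. So there is a constant $\mu>0$ such that, for all $j\ne k$,

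$$h_{jk}(\mathbf P)-h_{jk}(\mathbf Q)=G_{jk}Q_k\,\frac{\rho I_j(\mathbf Q)-I_j(\mathbf P)}{I_j(\mathbf P)I_j(\mathbf Q)}\ge\mu(\rho-1).$$

Because $P_k>Q_k$, stationarity gives $g_k(\mathbf P,\boldsymbol\lambda)\ge-\delta$ and $g_k(\mathbf Q,\boldsymbol\lambda)\le\delta$. With $\Lambda=\sum_{j\ne k}\lambda_j$, (2) yields

$$\mu(\rho-1)\Lambda\le g_k(\mathbf Q,\boldsymbol\lambda)-g_k(\mathbf P,\boldsymbol\lambda)\le2\delta,\qquad \lambda_k-\Lambda\le g_k(\mathbf Q,\boldsymbol\lambda)\le\delta.$$

As $\rho$ is bounded, $(\rho-1)\|\boldsymbol\lambda\|_1\le(\rho-1)(2\Lambda+\delta)=O(\delta)$. By (6), $\rho-1=O(\delta)$, which proves (7).

Every maximizer of $\boldsymbol\lambda^T\mathbf c$ on $\mathcal B$ is $0$-stationary. By (7), this maximizer $\mathbf Q(\boldsymbol\lambda)$ is unique and is the only $0$-stationary point.

*3) A function that decreases.* Let

$$\Phi(\boldsymbol\lambda)=\max_{\mathbf x,\mathbf P}\mathcal L=\mathcal L(\mathbf x(\boldsymbol\lambda),\mathbf Q(\boldsymbol\lambda),\boldsymbol\lambda),\qquad V=2\Phi(\boldsymbol\lambda)-\mathcal L(\mathbf x(\boldsymbol\lambda),\mathbf P,\boldsymbol\lambda).$$

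Write $\Delta$ for the change over one slot, and put $\mathbf c=\mathbf c(\mathbf P)$, $\mathbf c'=\mathbf c(\mathbf P')$, and $\mathbf Q'=\mathbf Q(\boldsymbol\lambda')$. In each coordinate, projection may shorten a step but cannot reverse it. Thus (4), (5), and Taylor's theorem give

$$\Delta\boldsymbol\lambda^T(\mathbf y-\mathbf c)\ge\frac{c_{\min}}{\gamma}\|\Delta\boldsymbol\lambda\|^2,\qquad \boldsymbol\lambda^T(\mathbf c'-\mathbf c)\ge\frac{\|\Delta\mathbf P\|^2}{\kappa}-O(\|\Delta\mathbf P\|^2).\tag{8}$$

By (5), $g_k(\mathbf P,\boldsymbol\lambda)\le P_k\Delta P_k/\kappa$ unless $P_k'=P_{k,\max}$, and the reverse inequality holds unless $P_k'=P_{k,\min}$. Since $g_k$ is Lipschitz for bounded prices, $\mathbf P'$ is $\delta$-stationary for $\boldsymbol\lambda'$ with $\delta=O(\|\Delta\mathbf P\|/\kappa+\|\Delta\boldsymbol\lambda\|)$. By (7),

$$\|\mathbf Q'-\mathbf P'\|=O(\|\Delta\mathbf P\|/\kappa+\|\Delta\boldsymbol\lambda\|).\tag{9}$$

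Since $\Phi(\boldsymbol\lambda)\ge\mathcal L(\mathbf x',\mathbf Q',\boldsymbol\lambda)$, and since $\mathbf x'$ is the best response to $\boldsymbol\lambda'$,

$$\Phi(\boldsymbol\lambda')-\Phi(\boldsymbol\lambda)\le\Delta\boldsymbol\lambda^T(\mathbf c(\mathbf Q')-\mathbf y'),$$

$$\mathcal L(\mathbf x',\mathbf P',\boldsymbol\lambda')\ge\mathcal L(\mathbf x,\mathbf P',\boldsymbol\lambda')=\mathcal L(\mathbf x,\mathbf P,\boldsymbol\lambda)+\boldsymbol\lambda^T(\mathbf c'-\mathbf c)+\Delta\boldsymbol\lambda^T(\mathbf c'-\mathbf y).$$

Combining the two,

$$\Delta V\le-\boldsymbol\lambda^T(\mathbf c'-\mathbf c)-\Delta\boldsymbol\lambda^T(\mathbf y-\mathbf c)+\Delta\boldsymbol\lambda^T\big[2\mathbf c(\mathbf Q')-\mathbf c'-\mathbf c-2\Delta\mathbf y\big].$$

The bracket is $O(\|\Delta\mathbf P\|/\kappa+\|\Delta\boldsymbol\lambda\|)$, by (9) and the Lipschitz continuity of $\mathbf c(\cdot)$ and $\mathbf x(\cdot)$. So (8) gives, for a constant $C\ge1$,

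$$\Delta V\le-\Big(\frac1\kappa-C\Big)\|\Delta\mathbf P\|^2-\Big(\frac{c_{\min}}\gamma-C\Big)\|\Delta\boldsymbol\lambda\|^2+\frac C\kappa\|\Delta\mathbf P\|\,\|\Delta\boldsymbol\lambda\|.$$

The last term is at most $\|\Delta\mathbf P\|^2/(4\kappa)+C^2\|\Delta\boldsymbol\lambda\|^2/\kappa$. With $\theta=\min\{1/(4C),\ c_{\min}/(4C^2),\ b/(2L)\}$, we obtain

$$\Delta V\le-\frac{\|\Delta\mathbf P\|^2}{2\kappa}-\frac{c_{\min}\|\Delta\boldsymbol\lambda\|^2}{2\gamma}.\tag{10}$$

*4) The limit is the optimum.* By (6), the state stays in a compact set, on which $V$ is bounded. Thus (10) forces $\Delta\mathbf P\to0$ and $\Delta\boldsymbol\lambda\to0$. The update is continuous, so every limit point $(\bar{\boldsymbol\lambda},\bar{\mathbf P})$ is a fixed point.

Put $\bar{\mathbf x}=\mathbf x(\bar{\boldsymbol\lambda})$. By (4), $\bar y_l\le c_l(\bar{\mathbf P})$, with equality when $\bar\lambda_l>0$. By (5), $\bar{\mathbf P}$ is $0$-stationary, so $\bar{\mathbf P}=\mathbf Q(\bar{\boldsymbol\lambda})$. Hence $(\bar{\mathbf x},\bar{\mathbf P})$ is feasible and uniquely maximizes $\mathcal L(\cdot,\cdot,\bar{\boldsymbol\lambda})$. Every other feasible $(\mathbf x,\mathbf P)$ satisfies

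$$U(\mathbf x)\le\mathcal L(\mathbf x,\mathbf P,\bar{\boldsymbol\lambda})<\mathcal L(\bar{\mathbf x},\bar{\mathbf P},\bar{\boldsymbol\lambda})=U(\bar{\mathbf x}).$$

So $(\bar{\mathbf x},\bar{\mathbf P})$ is the unique optimum. This holds for every limit point, and therefore the rates and powers converge to it. ∎

The time-varying gain $\gamma/c_l(\mathbf P)$ enters the descent estimate only through the first inequality in (8). As in [1], the conclusion concerns rates and powers. The equilibrium prices need not be unique.

## VI. Some Practical Issues: Window Updates and Step Sizes

This section shows that the two qualifications in Section I cannot be dropped.

### A. Window Updates

The algorithm as printed in [1] uses a window $w_s$ in place of (3). With $D_s=d_s+q_s$, the rule is

$$w_s(t+1)=w_s(t)+\frac{1}{D_s(t)}\operatorname{sgn}\Big(\alpha_s-\frac{w_s(t)}{d_s}+\frac{w_s(t)}{D_s(t)}\Big),\qquad x_s(t+1)=\frac{w_s(t+1)}{D_s(t)}.\tag{11}$$

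Its equilibrium condition is $x_sq_s=a_s$, which leads to (3). Its increments, however, do not shrink with $\gamma$ or $\kappa$.

*Proposition 1:* Fix the step sizes, the initial state, and all data except one parameter $\alpha_s$. For all but countably many $\alpha_s$, the rates and powers generated by (4), (5), and (11) do not converge to the optimum.

*Proof:* The parameter $\alpha_s$ only selects one of three branches in each slot. So the possible values of $w_s/d_s-w_s/D_s$ lie in a countable set that does not depend on $\alpha_s$. For $\alpha_s$ outside this set, $|\Delta w_s|=1/D_s$ in every slot.

Suppose that the rates and powers converge to the optimum. By (4), price increments tend to zero on links that are tight at the optimum, and prices eventually vanish on the other links. Hence $\Delta D_s\to0$.

We have $w_s(t)=x_s(t)D_s(t-1)$ and $x_s(t)\to x_s^*>0$. For large $t$, a sufficiently large window therefore forces $D_s\ge2d_s$. Then $w_s/d_s-w_s/D_s\ge w_s/(2d_s)>\alpha_s$, and the window shrinks. Thus $w_s$ is bounded, and so is $D_s$. The same identity now gives $\Delta w_s\to0$, contradicting $|\Delta w_s|=1/D_s$. ∎

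### B. Step Sizes

*Proposition 2:* There is a network with three links and one source, satisfying the assumptions of Section III, with the following property. For every sufficiently small $\gamma=\kappa$, there is an initial state from which the powers generated by (3)–(5) do not converge.

The example has two weakly damped oscillations, with frequencies 1 and 2, that feed each other. This mechanism is known in plasma physics as explosive instability [11].

We use two standard facts about a periodic orbit of a smooth differential equation that is *hyperbolic*, meaning that its linearized return map has no eigenvalue of modulus one. First, such an orbit persists and remains hyperbolic under small smooth perturbations. Second, for every small enough step, Euler's method has an invariant closed curve, and these curves converge to the orbit as the step tends to zero [12].

*Proof:* *1) The network.* One source, with $a_1=12$ and $x_{\max}=7$, uses all three links. Let $r=(17+\sqrt{33})/16\approx1.42$, so that $8r^2-17r+8=0$. Put

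$$\mathbf M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad \mathbf N=\frac14\,\mathbf{diag}\Big(2-r,\ \frac{2r-1}{r}\Big).$$

Take a small $\epsilon>0$ and let $\sigma=1-\epsilon$. Write $P_l=P_l^0\exp(p_l)$, where $P_i^0=\sqrt{\sigma N_{ii}}$ for $i=1,2$ and $P_3^0=1$. The power ranges are $|p_1|,|p_2|\le1$ and $-1\le p_3\le0$. Set

$$n_1=1,\quad n_2=n_3=\epsilon,\quad G_{ll}P_l^0=\exp(4),\quad G_{21}P_1^0=G_{32}P_2^0=\sigma,$$

and let the other gains be zero for now. All capacities lie in $[2,6]$.

Start at $p_3=0$, where $p_3$ remains as long as $g_3>0$. With $\ell(p)=\log(\epsilon+\sigma\exp p)$, we then have $c_l=4+u_l$, where

$$u_1=p_1,\qquad u_2=p_2-\ell(p_1),\qquad u_3=-\ell(p_2).$$

Near $\boldsymbol\lambda=(1,1,1)$ and $\mathbf p=(p_1,p_2)=0$, the algorithm with $\gamma=\kappa$ is Euler's method for

$$\dot\lambda_l=\frac{12}{q\,c_l}-1,\qquad \dot P_i=\frac{g_i}{P_i}\quad(i=1,2),\qquad q=\lambda_1+\lambda_2+\lambda_3.\tag{12}$$

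*2) Expansion.* Let $v_i=(\exp(2p_i)-1)/2$, and let $\nabla$ act on $\mathbf p$. Then $\sigma\mathbf N\dot{\mathbf v}=\sum_l\lambda_l\nabla u_l$, so $(\mathbf v,\dot{\mathbf v},q)$ are local coordinates, and

$$\sigma\mathbf N\ddot{\mathbf v}=\sum_l\Big(\frac{12}{q\,c_l}-1\Big)\nabla u_l+\sum_l\lambda_l\nabla^2u_l\,\dot{\mathbf p}.$$

Consider $\mathbf v,\dot{\mathbf v}=O(\epsilon)$ and $q=3+\epsilon^{3/2}\zeta$ with $\zeta$ bounded, so that $\lambda_l=1+O(\epsilon)$. Put $T(\mathbf p)=p_1p_2(p_1-p_2)$. Using $\ell(p)=\sigma p+O(\epsilon p^2)$ and $1+\sigma^2=2\sigma+\epsilon^2$, we find

$$\sum_l\nabla u_l=O(\epsilon),\qquad \sum_lu_l\nabla u_l=\sigma\mathbf M\mathbf p+O(\epsilon^3),$$

$$\sum_lu_l^2\nabla u_l=\nabla T+O(\epsilon^3),\qquad \sum_l\lambda_l\nabla^2u_l=-\epsilon\mathbf I+O(\epsilon^2).$$

Also $\mathbf p=\mathbf v-\mathbf v^2+O(\epsilon^3)$, with the square taken entrywise, and $4/c_l=1-u_l/4+u_l^2/16+O(\epsilon^3)$. Therefore

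$$\mathbf N\ddot{\mathbf v}=-\tfrac14\mathbf M(\mathbf v-\mathbf v^2)+\tfrac1{16}\nabla T(\mathbf v)-\epsilon\dot{\mathbf v}+O(\epsilon^{5/2}),\qquad \dot\zeta=-\zeta+O(\epsilon^{1/2}).\tag{13}$$

The vectors $\mathbf e=(1,r)$ and $\mathbf f=(1,4r-6)$ satisfy $\mathbf{Me}=4\mathbf{Ne}$, $\mathbf{Mf}=16\mathbf{Nf}$, and $\mathbf e^T\mathbf N\mathbf f=0$. Substitute $\mathbf v=\epsilon(\xi\mathbf e+\eta\mathbf f)$ in (13), and multiply by $\mathbf e^T$ and by $\mathbf f^T$. Since $\mathbf f^T\mathbf N\mathbf e^2=(2-r)(1-r)/4$ and $\mathbf f^T\nabla T(\mathbf e)=(2-r)(1+r)$, we get

$$\begin{aligned}\ddot\xi+\xi&=\epsilon(-2\mu_1\dot\xi+4\beta_1\xi\eta+R_1)+O(\epsilon^{3/2}),\\ \ddot\eta+4\eta&=\epsilon(-2\mu_2\dot\eta-8\beta_2\xi^2+R_2)+O(\epsilon^{3/2}).\end{aligned}$$

Here $R_1$ is a linear combination of $\xi^2,\eta^2,\dot\eta$, and $R_2$ is a linear combination of $\xi\eta,\eta^2,\dot\xi$. The constants

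$$2\mu_1=\frac{\|\mathbf e\|^2}{\mathbf e^T\mathbf{Ne}},\quad 2\mu_2=\frac{\|\mathbf f\|^2}{\mathbf f^T\mathbf{Nf}},\quad 4\beta_1=\frac{(2-r)(5-3r)}{8\,\mathbf e^T\mathbf{Ne}},\quad 8\beta_2=\frac{(2-r)(15r-17)}{16\,\mathbf f^T\mathbf{Nf}}$$

are all positive, because $17/15<r<5/3$.

*3) A periodic orbit.* Introduce polar coordinates by

$$(\xi,\dot\xi)=\rho_1(\cos\phi,\,-\sin\phi),\qquad(\eta,\dot\eta)=-\rho_2\big(\sin(2\phi+\psi),\ 2\cos(2\phi+\psi)\big).$$

For $\rho_1,\rho_2$ in a compact positive range, $\dot\phi=1+O(\epsilon)$, and $\mathbf z=(\rho_1,\rho_2,\psi)$ moves at speed $O(\epsilon)$. Integrate over one turn of $\phi$. The contributions of $R_1$ and $R_2$ have mean zero, and the return map is

$$\mathbf z\mapsto\mathbf z+2\pi\epsilon\,\mathbf F(\mathbf z)+O(\epsilon^{3/2}),\qquad\zeta\mapsto\exp(-2\pi)\zeta+O(\epsilon^{1/2}),$$

$$\mathbf F(\mathbf z)=\begin{pmatrix}-\mu_1\rho_1+\beta_1\rho_1\rho_2\cos\psi\\-\mu_2\rho_2+\beta_2\rho_1^2\cos\psi\\-(2\beta_1\rho_2+\beta_2\rho_1^2/\rho_2)\sin\psi\end{pmatrix}.$$

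The rescaled system is smooth in its variables and in $\sqrt\epsilon$, so the error estimates also hold for first derivatives.

The field $\mathbf F$ vanishes at $\rho_1^2=\mu_1\mu_2/(\beta_1\beta_2)$, $\rho_2=\mu_1/\beta_1$, $\psi=0$. Its Jacobian there is block diagonal, with a $2\times2$ block of determinant $-2\mu_1\mu_2$ and the entry $-2\mu_1-\mu_2$. Its eigenvalues $\nu_1,\nu_2,\nu_3$ are therefore real and nonzero.

Divide the fixed-point equation for $\mathbf z$ by $\epsilon$. The implicit function theorem then gives a fixed point of the return map for small $\epsilon$. The eigenvalues there are $1+2\pi\epsilon\nu_j+o(\epsilon)$ and $\exp(-2\pi)+o(1)$. So (12) has a hyperbolic periodic orbit along which $\mathbf P$ is not constant.

*4) Back to the algorithm.* Fix such an $\epsilon$, and make the zero gains positive and sufficiently small. The orbit persists, the capacities stay positive, and $g_3>0$ near the orbit. By [12], for all small $\gamma=\kappa$ the algorithm has an invariant closed curve near the orbit.

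Euler's method converges uniformly on bounded time intervals. So, starting at any point of this curve, the iterates follow the orbit closely for a full period. Since they remain on the curve, the powers keep oscillating with an amplitude bounded away from zero. ∎

Proposition 2 rules out a global convergence guarantee based only on separate upper bounds for $\gamma$ and $\kappa$. The orbit is of saddle type, so the example makes no claim about typical initial states.

## VII. Conclusion

With Vegas sources in equilibrium form, a small power step, and a price step that is small relative to it, JOCP converges to the joint optimum from every initial state. The proof needs only a comparison of interference shares and one descent inequality. The two counterexamples show that the literal window rule must be idealized and that the step sizes cannot be chosen independently. We have not tried to find the largest admissible ratio $\gamma/\kappa$.
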